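# Out-of-Sample Generalization of Shallow Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winckelman and Foucart bound the uniform error of a univariate ReLU network by its approximation, training and measurement errors, provided that its breakpoints are separated by data. We prove such a bound for networks with one hidden layer of width $k$, on any convex body in $\mathbb R^d$, given $m$ uniformly random data sites. With high probability, it holds for all networks whose hyperplanes are separated from one another and from the boundary by $Ck^4d^2\log^3m$ sites. Its constant is at most $C(kd)^3\log^2(2k)$, however large the weights are and however close the hyperplanes come.

If each neuron is active on a fixed fraction of the domain and inactive on another, separation can be dropped at the cost of a term of order $\log^2m/m$ times the Lipschitz constant. Such networks can therefore be learned uniformly from polynomially many samples. With bounded weights, small noise and additional chosen sites, they can be learned in polynomial time. For arbitrary Lipschitz activations, we prove a related bound on the unit ball from standard Gaussian sites. Its constant is independent of the dimension and optimal up to logarithms.

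**Keywords:** unisolvence, optimal recovery, generalization, ridge functions, Remez inequalities

## 1 Introduction

Can two neural networks with many inputs nearly agree at polynomially many random points, and still be far apart somewhere else? With two hidden layers they can, because such a network can form a narrow spike anywhere. We show that with one hidden ReLU layer there are only two possible causes, and that both can be detected by counting data points.

Let $\mathcal X\subset\mathbb R^d$ contain the sites $x_1,\dots,x_m$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$. For $\Sigma\subset C(\mathcal X)$, let $\eta$ be the least constant such that
$$\|S-Z\|_\infty\le\eta\max_i|S(x_i)-Z(x_i)|\qquad\text{for all }S,Z\in\Sigma.\tag{1}$$
Winckelman and Foucart (2026) show that every $f\in C(\mathcal X)$, $S\in\Sigma$ and $y\in\mathbb R^m$ then satisfy
$$\|f-S\|_\infty\le(1+\eta)\inf_{Z\in\Sigma}\|f-Z\|_\infty+\eta\max_i|y_i-S(x_i)|+\eta\max_i|y_i-f(x_i)|.\tag{2}$$
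They find that $\eta=\infty$ for unrestricted ReLU networks. On an interval, they make $\eta$ finite by keeping a prescribed pair of sites between consecutive breakpoints. Their main open problem is the multivariate case, where they seek a nonlinear class because vector spaces do not scale with the dimension.

We prove that separation by data works for the ordinary shallow architecture in every dimension, at polynomial cost.

- **Stability.** For uniformly random sites in a convex body, networks whose hyperplanes are separated by enough sites have $\eta\le C(kd)^3\log^2(2k)$ (Theorem 2). As $m$ grows, the constraint admits hyperplanes that are closer and closer together, while the bound on $\eta$ stays fixed.
- **No separation.** If each hyperplane leaves a fraction $\beta$ of the volume on either side, then (1) holds up to an additive term of order $\log^2m/(\beta m)$ times the Lipschitz constant (Theorem 3). All other factors are polynomial in $k$ and $d$.
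- **Any activation.** For sums of $k$ Lipschitz ridge functions, polynomially many standard Gaussian sites control the error on the unit ball, with a small additive term and a constant of order $k$ up to logarithms (Theorem 6). Directions and biases are unrestricted, but the sites are not confined to the ball.
- **Training.** With additional chosen sites, one linear program fits the networks of Theorems 2 and 3 (Theorem 8). Its output is wider than the target, and it amplifies noise by more than $\eta$.

We do not reach the value $\eta<10$ that Winckelman and Foucart regard as ideal. Section 7 shows that this class cannot reach it: on a high-dimensional ball, $\eta$ is at least $k\sqrt d$ up to logarithms.

## 2 Relation to Other Work

The constant in (1) is also the inverse stability constant of Cohen et al. (2022). Grohs and Trödler (2026) prove that it is finite for tanh networks of any depth, with $2P+1$ generic sites for $P$ parameters. Their parameters range over a compact set of regular values, and their constant comes from compactness. Liu et al. (2026) prove sampling inequalities for shallow networks with prescribed hidden parameters, which form a vector space. Here the hyperplanes are unknown and the dependence on the dimension is explicit.

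Berner et al. (2023) show that uniform accuracy $\tau$ requires on the order of $\tau^{-d}$ samples for bounded-weight ReLU networks with at least two hidden layers of width $3d$. Mayer et al. (2015) find a curse of dimensionality even for one Lipschitz ridge function sampled inside a ball. Positive results for sums of ridge functions, such as Fornasier et al. (2021), assume linearly independent directions. To our knowledge, polynomial uniform bounds for arbitrary directions, linear in the training error, are new.

Restricting a ReLU network to a line is a standard tool in model extraction. Chen et al. (2021) use random lines and clusters of close neurons to learn any shallow network in Gaussian $L^2$ from exact queries. Daniely and Granot (2023) obtain exact reconstruction in general position. We borrow lines and clusters from this literature, and Section 6 is close to its algorithms. The additional step in Section 4 is a summation by parts that cancels the dependence on the gaps between hyperplanes.

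Theorem 6 is inspired by the comparison of trace and rank used by Alon (2009) and Vybíral (2020). Its proof also uses the exponential shifts of Miller et al. (2013).

## 3 Separation by Data and the Main Results

Throughout, $d\ge2$, and $C,c>0$ denote absolute constants that may change from line to line. Let $\mathcal X$ be a convex body with uniform probability measure $\mathbb P$. A *network of width $k$* is a function
$$S=\ell+\sum_j c_j\operatorname{ReLU}(p_j)$$
with at most $k$ terms, where $\ell$ and the $p_j$ are affine and the $p_j$ are nonconstant. Put $p_0=1$ and
$$\rho(p,q)=\min\{\mathbb P(pq<0),\,\mathbb P(pq>0)\}.$$
This satisfies the triangle inequality. The number $\rho(p,1)$ is the mass of the smaller side of $\{p=0\}$.

**Definition 1** ***Balanced and Separated Networks***
*A network is $\beta$-balanced if $\rho(p_j,1)\ge\beta$ for all $j\ge1$. It is $\delta$-separated if $\rho(p_j,p_l)\ge\delta$ for all $0\le j<l$. It is separated by $N$ sites if, for all $0\le j<l$, each of the sets $\{p_jp_l<0\}$ and $\{p_jp_l>0\}$ contains at least $N$ sites.*

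The last condition can be read from the activation patterns on the training set. It does not involve the outer weights or the labels.

**Theorem 2** ***Hyperplanes Separated by Data $\implies$ Polynomial $\eta$***
*Draw $x_1,\dots,x_m$ independently from $\mathbb P$. Let $N=Ck^4d^2\log^3m$ and assume $m\ge2N$. Let $\Sigma$ consist of all networks of width $k$ that are separated by $N$ sites. With probability at least $1-2/m$, the bounds (1) and (2) hold with*
$$\eta\le\eta_0:=C(kd)^3\log^2(2k),$$
*and $\Sigma$ contains every $(4N/m)$-separated network of width $k$.*

**Theorem 3** ***Uniform Generalization without Separation***
*On the same event, for every $\beta>0$ and all $\beta$-balanced networks $S,Z$ of width $k$,*
$$\|S-Z\|_\infty\le\eta_0\Big(\max_i|S(x_i)-Z(x_i)|+\frac{kd\log^2m}{\beta m}\operatorname{diam}(\mathcal X)\operatorname{Lip}(S-Z)\Big).$$

Both theorems apply however the networks were trained. On a centered ball or cube, every network without biases is $\frac12$-balanced. Both follow from a deterministic statement, proved in the next section.

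**Proposition 4** ***A Remez Inequality for Shallow Networks***
*Let $w$ be a network of width $2k$ with $\mathbb P(|w|>M)\le\varepsilon$, where $\varepsilon>0$.*

*(a) If $w$ is $\beta$-balanced and $\varepsilon\le c\beta/d$, then*
$$\|w\|_\infty\le\eta_0\big(M+\varepsilon\beta^{-1}\operatorname{diam}(\mathcal X)\operatorname{Lip}(w)\big).$$

*(b) If $w$ is a difference of two $\delta$-separated networks of width $k$, and $\varepsilon\le c\delta/(k^3d\log(2k))$, then $\|w\|_\infty\le\eta_0M$.*

**Proofs 2 and 3** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $v$, they give the following with probability at least $1-1/m$. For every set in the class, its probability and its empirical frequency are each at most twice the other plus $Cv\log m/m$.

For networks $w$ of width $n$, the sets $\{|w|>M\}$ have VC dimension at most $Cnd\log(2nd)$ (Bartlett et al., 2019). Thus, for any sampling distribution, with probability at least $1-1/m$ all such $w$ satisfy
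$$\Pr\big(|w(x)|>\max_i|w(x_i)|\big)\le Cnd\log^2m/m,\tag{3}$$
where $x$ is a fresh sample. Let $\varepsilon$ be the right side for $n=2k$.

The sets $\{pq<0\}$ have VC dimension at most $Cd$. So, with probability at least $1-1/m$, every member of $\Sigma$ is $N/(4m)$-separated and every $(4N/m)$-separated network lies in $\Sigma$. Proposition 4(b) now gives Theorem 2.

Part (a) gives Theorem 3 when $\varepsilon\le c\beta/d$. Otherwise the claim follows from the trivial bound $\|w\|_\infty\le|w(x_1)|+\operatorname{diam}(\mathcal X)\operatorname{Lip}(w)$. ■

## 4 Reading a Network Along Segments

Suppose that a network is bounded by $M$ on a segment. Between two breakpoints at distance $\gamma$, its slope is at most $2M/\gamma$. On a random segment, two breakpoints are that close only if their hyperplanes are correspondingly close everywhere. The two factors of $\gamma$ will cancel.

A convex body $\mathcal K$ is *isotropic* if its uniform measure $\mathbb P_{\mathcal K}$ has mean zero and identity covariance. An affine change of variables always achieves this. For affine $q$, write $\|q\|=(q(0)^2+|\nabla q|^2)^{1/2}$. We need two known facts about isotropic bodies.

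- **(F1)** $B(0,1)\subset\mathcal K\subset B(0,d+1)$ (Kannan et al., 1995). In particular, $|q|\le(d+2)\|q\|$ on $\mathcal K$.
- **(F2)** Every one- or two-dimensional marginal has density at most $Ce^{-c|y|}$ everywhere, and at least $c$ for $|y|\le1/9$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).

**Lemma 5** ***Slabs and Wedges***
*(a) If a real random variable $Y$ has density at most $Ce^{-c|y|}$ and $a^2+b^2=1$, then $\Pr(|aY+b|\le s)\le Cs$ and $\Pr(|aY+b|\ge s)\le Ce^{-cs}$.*

*(b) If $\mathcal K$ is isotropic and $|\nabla p|\ge1/2$, then $\mathbb P_{\mathcal K}(pq<0)\le C\|p-q\|$.*

*(c) If also $p(0)=0$ and $|\nabla p|=|\nabla q|=1$, then $\mathbb P_{\mathcal K}(pq<0)\ge c\min\{1,\|p-q\|\}$.*

**Proof 5** In (a), only the first bound with $0<|a|<|b|$ and $s\le1/4$ needs comment. There $Y$ must lie in an interval of length at most $3s|b/a|$, at distance at least $|b/a|/2$ from zero. The exponential decay gives the claim.

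For (b) and (c), project onto a plane containing both gradients. If $pq<0$, then $|p(y)|\le\|p-q\|(1+|y|)$. Within $r\le|y|<r+1$, this set has area at most $C(r+2)^2\|p-q\|$. Summing against (F2) proves (b). In the disc of radius $1/9$, the two half-planes in (c) differ on an area of at least $c\min\{1,\alpha+|q(0)|\}$, where $\alpha$ is the angle between the gradients. Now use the lower bound in (F2). ■

**Proof 4** Since $\operatorname{ReLU}(-p)=\operatorname{ReLU}(p)-p$, we may multiply each $p_j$ by any nonzero number, adjusting $c_j$ and the affine term. Merge neurons with the same hyperplane. In case (b), attribute each remaining neuron to one of the two networks from which it came. Put
$$n=2k,\qquad \beta_j=\rho(p_j,1),\qquad \kappa=\frac{c_0}{nd\log(2n)},$$
where $c_0$ is a small absolute constant.

*Step 1: clusters.* Link $j$ and $l$ if $\rho(p_j,p_l)\le\kappa\max\{\beta_j,\beta_l\}$. Fix a connected component $J$ and a member $p_*$ of it, with $\beta_*=\rho(p_*,1)$. Along a link, $\beta_j$ changes by a factor of at most $(1-\kappa)^{-1}$. Hence $\beta_*/2\le\beta_j\le2\beta_*$ on $J$, and
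$$\rho(p_j,p_*)\le2n\kappa\beta_*,\qquad \rho(p_j,p_l)\ge\kappa\beta_*/2\qquad(j\in J,\ l\notin J).\tag{4}$$

*Step 2: coordinates for one cluster.* Orient $p_*$ so that its mean on $\mathcal X$ is nonpositive. By continuity, it has mean zero on some cap $\mathcal K=\mathcal X\cap\{p_*\ge-a\}$ with $a>0$. Change variables and rescale so that $\mathcal K$ is isotropic and $p_*(x)=\langle e,x\rangle$ with $|e|=1$. Then $a\ge1$ by (F1).

The cap contains one whole side of $\{p_*=0\}$. By (F2), each side has mass at least $c\,\mathbb P(\mathcal K)$. Therefore
$$\beta_*\le\mathbb P(\mathcal K)\le C\beta_*.$$

If $x\in\mathcal X\setminus\mathcal K$, then $p_*(x)<-1$ and $ax/|p_*(x)|\in\mathcal K$, so $|x|\le(d+1)|p_*(x)|$. Consequently, every affine $p$ with $\|p-p_*\|\le1/(4d)$ is negative on $\mathcal X\setminus\mathcal K$. For two such functions, Lemma 5(b) gives
$$\rho(p,q)\le C\beta_*\|p-q\|.\tag{5}$$

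By (4) and Lemma 5(c), we can scale each $p_j$ with $j\in J$ so that
$$\partial_ep_j=1,\qquad \|p_j-p_*\|\le Cn\kappa\le1/(8d).$$
With this scaling, set $w_J=\sum_{j\in J}c_j\operatorname{ReLU}(p_j)$. It vanishes on $\mathcal X\setminus\mathcal K$.

While treating this cluster, also scale the other $p_l$ so that $\partial_ep_l=1$. We ignore those with $\partial_ep_l=0$, since they create no breakpoints in direction $e$. Then
$$\|p_j-p_l\|\ge c\kappa\qquad(j\in J,\ l\notin J).\tag{6}$$
Indeed, this follows from (4) and (5) if $\|p_l-p_*\|\le1/(4d)$, and from the triangle inequality otherwise.

*Step 3: a good segment.* Let $T=1/(2d)$ and draw $X$ uniformly from
$$\mathcal B=(1-T)\mathcal K\cap\{|p_*|\le T/4\}.$$
By (F1), $X+te\in\mathcal K$ for $|t|\le T$. By (F2), $\mathbb P_{\mathcal K}(\mathcal B)\ge cT$, and the coordinate of $X$ along any unit vector orthogonal to $e$ has density at most $Ce^{-c|y|}$. So Lemma 5(a) applies to every difference $(p_j-p_l)(X)/\|p_j-p_l\|$.

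The function $g(t)=w(X+te)$ has its breakpoints among the numbers $t_j=-p_j(X)$. For $j\in J$ and $l\ne j$, put
$$R_{jl}=\|p_j-p_l\|/|t_j-t_l|.$$
We claim that some $X$ has all of the following properties.

1. $|t_j|\le T/2$ for all $j\in J$.
2. $R_{jl}\le Cn^2$ for all these pairs.
3. $\sum_{j\in J}\sum_{l\ne j}R_{jl}\le C|J|n\log(2n)$.
4. The set $\{|t|\le T:|g(t)|>M\}$ has length at most $\varepsilon':=C\varepsilon/\beta_*$.

Property 1 follows from the exponential tail bound when $c_0$ is small. Property 2 follows from $\Pr(R_{jl}>s)\le C/s$. The same estimate gives $\mathbb E\min\{R_{jl},Cn^2\}\le C\log(2n)$, so Markov's inequality yields property 3 on the event of property 2. The expected length in property 4 is at most $2T\varepsilon/\mathbb P(\mathcal B)\le C\varepsilon/\beta_*$. With suitable constants, each of these four steps fails with probability at most $1/5$. Fix a successful $X$.

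*Step 4: the size of $g$.* The points $t_l$ divide $[-T,T]$ into intervals. Call an interval *relevant* if one of its endpoints is $t_j$ for some $j\in J$. Let $M'$ be the maximum of $|g|$ on the relevant intervals.

In case (a), $\varepsilon'<2T$, so every point of the segment is within $\varepsilon'$ of one where $|g|\le M$. Both $0$ and $e$ lie in $\mathcal X$, so $g$ has Lipschitz constant at most $\operatorname{diam}(\mathcal X)\operatorname{Lip}(w)$, computed in the original coordinates. Thus
$$M'\le M+C\varepsilon\beta^{-1}\operatorname{diam}(\mathcal X)\operatorname{Lip}(w).$$

In case (b), call an interval *long* if its length is at least $4\varepsilon'$. Its first and last thirds then contain points where $|g|\le M$, so $|g|\le3M$ on all of it. By (5), (6) and property 2,
$$|t_j-t_l|\ge\begin{cases}c\kappa/n^2,&j\in J,\ l\notin J,\\ c\delta/(\beta_*n^2),&j\ne l\text{ in }J,\text{ from the same network}.\end{cases}$$
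Since $\beta_*\ge\delta$, the hypothesis on $\varepsilon$ makes both bounds, and also $T/2$, at least $8\varepsilon'$.

A relevant interval that is not long therefore has both endpoints in $J$. Its two neighbors are long, because among three consecutive breakpoints in $J$, two come from the same network. By continuity, $|g|\le3M$ at both of its endpoints. Hence $M'\le3M$.

*Step 5: summation by parts.* Fix any $x\in\mathcal K$. Define $\phi(t_j)=\operatorname{ReLU}(p_j(x))$ for $j\in J$, and let $\phi=0$ at the other breakpoints and at $\pm T$. For $j\in J$, the slope of $g$ jumps by exactly $c_j$ at $t_j$. Therefore
$$w_J(x)=\sum_{j\in J}c_j\phi(t_j)=-\sum_{[s,t]\text{ relevant}}\frac{g(t)-g(s)}{t-s}\big(\phi(t)-\phi(s)\big).\tag{7}$$

If $j,l\in J$, then $|\phi(t_j)-\phi(t_l)|\le(d+2)\|p_j-p_l\|$. If only $j\in J$, this difference is at most $2(d+2)$, which by (6) is at most $Cd\kappa^{-1}\|p_j-p_l\|$. An interval ending at $\pm T$ contributes at most $Cd^2M'$, by property 1. Property 3 now gives
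$$\|w_J\|_\infty\le CM'\Big(d\kappa^{-1}\sum R_{jl}+d^2\Big)\le CM'|J|\,n^2d^2\log^2(2n).$$

*Step 6: the affine term.* Summing over clusters, and taking the largest $M'$, we get $w=\ell+\sum_Jw_J$ with $\ell$ affine and
$$\sum_J\|w_J\|_\infty\le B:=CM'n^3d^2\log^2(2n).$$
Thus $|\ell|\le M+B$ on at least half of $\mathcal X$. In isotropic coordinates for $\mathcal X$, Lemma 5(a) gives $\|\ell\|\le C(M+B)$, and (F1) gives $\|\ell\|_\infty\le Cd(M+B)$. Step 4 completes both cases. ■

## 5 Other Activation Functions

The preceding proof relies on breakpoints. For general activations we work in frequency instead, which also yields a better constant. A *ridge sum* with $k$ terms is a function
$$w(x)=\sum_{j=1}^kg_j(\langle\theta_j,x\rangle),\qquad|\theta_j|=1,$$
and its *weight* is $V=\sum_j\operatorname{Lip}(g_j)$. Differences of shallow sigmoid, tanh, GELU or ReLU networks are examples, with any biases.

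**Theorem 6** ***A Dimension-Free Constant for Ridge Sums***
*Let $0<\tau\le1/2$, and draw $m\ge(kd/\tau)^C$ sites independently from $\mathcal N(0,I_d)$. With probability at least $1-2/m$, every ridge sum $w$ with $k$ terms satisfies*
$$\sup_{|x|\le1}|w(x)|\le Ck\log^4(k/\tau)\max_i|w(x_i)|+\tau V.\tag{8}$$

For positively homogeneous $w$, such as a ReLU network without biases, the sites can be normalized to the unit sphere. This multiplies the constant by at most $\sqrt d+2\sqrt{\log m}$.

The main ingredient is a formula that recovers the value at the origin from Gaussian points. We prove it in Appendix A. From here on, $G\sim\mathcal N(0,I_d)$.

**Lemma 7** ***A Quadrature Rule for $k$ Directions***
*Given unit vectors $\theta_1,\dots,\theta_k$ and $\Omega\ge2k$, there is $q:\mathbb R^d\to\mathbb C$ with*
$$\mathbb E|q(G)|\le Ck\log^4\Omega,\qquad\mathbb E|q(G)|^2\le C\Omega^4,$$
*such that $\big|\mathbb E[q(G)e^{\mathrm i\lambda\langle\theta_j,G\rangle}]-1\big|\le C\Omega^{-10}$ for all $j$ and all $|\lambda|\le\Omega$.*

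**Proof 6** We first prove that
$$\Pr(|w(G)|>M)\le(\tau/k)^{C_2}\implies\sup_{|x|\le1}|w(x)|\le Ck\log^4(k/\tau)M+\tau V.\tag{9}$$

Let $\sigma=\tau/8$, and take $q$ from Lemma 7 with $\Omega=(k/\tau)^{C_1}$ and $C_1$ large. Put $H=\sqrt{1-\sigma^2}\,G+\sigma G'$, with $G'$ an independent copy of $G$. Consider the complex measures
$$\nu_j(A)=\mathbb E\big[q(G)\mathbf 1_A(\langle\theta_j,H\rangle)\big].$$
The Fourier transform of $\nu_j$ differs from $e^{-\sigma^2\lambda^2/2}$ by at most $C\Omega^{-9}$ in $L^1$. For $|\lambda|\le\Omega$ this follows from the lemma, and beyond that from the Gaussian factor.

So the density of $\nu_j$ is uniformly within $C\Omega^{-9}$ of that of $\mathcal N(0,\sigma^2)$. Using this on $[-\Omega,\Omega]$ and Cauchy–Schwarz outside, we obtain $\int|t|\,d|\nu_j|\le2\sigma$. Hence, for every $x$,
$$\big|\mathbb E\big[q(G)(w(x+H)-w(x))\big]\big|\le2\sigma V.$$

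Since $|\mathbb Eq(G)|\ge3/4$, Hölder's inequality gives
$$\tfrac34|w(x)|\le2\sigma V+M\,\mathbb E|q(G)|+C\Omega^2\big(\mathbb E\,w(x+H)^4\big)^{1/4}\Pr(|w(x+H)|>M)^{1/4}.$$
The fourth-moment factor is at most $|w(x)|+2V$. For $|x|\le1$, Cauchy–Schwarz applied to the Gaussian likelihood ratio bounds the last probability by $2\Pr(|w(G)|>M)^{1/2}$. If $C_2$ is large, the last term is thus at most $\sigma(|w(x)|+2V)$. Rearranging proves (9).

Now let $r=\sqrt d+2\sqrt{\log m}$, so that $\Pr(|G|>r)\le m^{-2}$. All sites lie in $B(0,r)$ with probability at least $1-1/m$. Interpolate each $g_j$ linearly on $[-r,r]$ with step $\tau'=c\tau/(k\log^4(k/\tau))$. This gives a ReLU network of width $n\le Ckr/\tau'$ that is within $\tau'V$ of $w$ on that ball. By (3), simultaneously for all $w$,
$$\Pr\big(|w(G)|>\max_i|w(x_i)|+2\tau'V\big)\le Cnd\log^2m/m+m^{-2}.$$
For $m\ge(kd/\tau)^C$, we may apply (9) with $\tau/2$, which gives (8). ■

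## 6 Training by One Linear Program

Theorems 2 and 3 certify a fitted network but do not find one. We can find one if we may request additional labels. Assume that $\mathcal X$ is isotropic, as a suitably scaled ball or cube is, and that we can sample from it. Given $k$, $\beta$ and a small step $h$, set
$$T=c\beta/d,\qquad R=\lceil Cd^2\beta^{-2}\log(2k)\rceil,\qquad h'=ch/(kR).$$
Decreasing $h$ by a factor of at most two, assume that $T/h$ is an integer.

1. Draw $R$ independent segments $X_r+[-T,T]U_r$, with $X_r$ uniform in $(1-2T)\mathcal X$ and $U_r$ an independent uniform unit vector. Divide each into steps of length $h$.
2. At each grid point $x$, request labels at $x,x+h'e_1,\dots,x+h'e_d$. Let $\widehat\ell_x$ be their affine interpolant.
3. For each step $s=[x,x']$, put $\widehat D_s=(\widehat\ell_{x'}-\widehat\ell_x)/2$.
4. Among all $\widehat S=\ell+\sum_sa_s|\widehat D_s|$ with $\ell$ affine and $|a_s|\le1$, minimize $\max_{i\le m}|y_i-\widehat S(x_i)|$.

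There are at most $(d+1)R/h$ new sites. They lie in $\mathcal X$ and are chosen before any label is seen. The last step is a linear program.

**Theorem 8** ***Uniform Accuracy in Polynomial Time***
*Suppose that $x_1,\dots,x_m$ satisfy the conclusions of Theorems 2 and 3. There is $\Gamma\le C(kd/\beta)^C$ with the following property. Fix $h\le1/\Gamma$ and a $\beta$-balanced network $Z$ of width $k$, and let $V=\sum_j|c_j||\nabla p_j|$. With probability at least $0.9$ over the new sites, whenever all labels are within $\epsilon$ of $Z$,*
$$\|Z-\widehat S\|_\infty\le\Gamma\Big(\frac{\epsilon}{h^2}+V\Big(h+\frac{\log^2m}{m}\Big)\Big).$$
*If $Z\in\Sigma$ and $h\le1/(\Gamma m)$, the term containing $V$ can be omitted.*

For a general target $f$, take $\epsilon$ to be $\|f-Z\|_\infty$ plus the measurement error.

**Proof 8** Rewrite $Z=\ell_0+\sum_jc_j|p_j|$ with $|\nabla p_j|=1$ and $\sum|c_j|\le V$. Put $\gamma=Ck^2dRh$, and call $j,l$ *close* if $\min_\pm\|p_j\pm p_l\|\le\gamma$. With probability at least $0.9$, the following hold.

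1. No hyperplane passes within $h'$ of a grid point.
2. Any two hyperplanes that cross the same step are close.
3. $|\langle\nabla p_j,U_r\rangle|>\gamma$ for all $j,r$.
4. For each $j$, some segment has $p_j\le-T/(4\sqrt d)$ at one end and $p_j\ge T/(4\sqrt d)$ at the other.

Indeed, there are at most $R/h$ grid points, each with density at most $2$ relative to $\mathbb P$. So property 1 follows from (F2). If two hyperplanes that are not close both pass within $h$ of a point of $\mathcal X$, their angle is at least $c\gamma/d$, by (F1). By (F2), a given grid point is within $h$ of both with probability at most $Cdh^2/\gamma$, which gives property 2. Property 3 fails with probability at most $CkR\sqrt d\,\gamma$.

For property 4, a log-concave density of variance at most one is at least $c\min\{F,1-F\}$, where $F$ is its distribution function (Bobkov, 1999). At every point of $[-T,T]$, both tails of $p_j(X_r)$ have mass at least $\beta-2dT-CT\ge\beta/2$. Hence $|p_j(X_r)|\le T/(4\sqrt d)$ with probability at least $c\beta T/\sqrt d$. Independently, $|\langle\nabla p_j,U_r\rangle|\ge1/(2\sqrt d)$ with probability at least $c$. The choice of $R$ then suffices.

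Let $\ell_x$ be the affine piece of $Z$ at a grid point $x$. By property 1, $\|\widehat\ell_x-\ell_x\|_\infty\le Cd^2\epsilon/h'$. Let $J_s$ index the hyperplanes crossing the step $s=[x,x']$. Then
$$\tfrac12(\ell_{x'}-\ell_x)=\sum_{j\in J_s}c_j\operatorname{sign}(p_j(x'))\,p_j.$$
By properties 2 and 3, the oriented functions $\operatorname{sign}(p_j(x'))p_j$ in this sum differ by at most $(d+2)\gamma$ on $\mathcal X$.

For nonempty $J_s$, choose $j_s\in J_s$ and put $\bar c_s=\sum_{j\in J_s}c_j$. Every candidate $\ell+\sum a_s|\widehat D_s|$ is uniformly within
$$E=\frac{CRd^2\epsilon}{hh'}+R(d+2)\gamma V$$
of its *companion* $\ell+\sum a_s|\bar c_s||p_{j_s}|$, which uses only hyperplanes of $Z$.

Each $J_s$ lies in one connected component of the closeness relation. Since $k(d+2)\gamma<T/(4\sqrt d)$, property 4 shows that some segment crosses every hyperplane of a given component. So the set of all neurons is a disjoint union of some of the sets $J_s$. Taking $\ell=\ell_0$, with $a_s=\operatorname{sign}\bar c_s$ on those steps and $a_s=0$ elsewhere, gives a candidate within $2E$ of $Z$.

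Let $Z'$ be the companion of the minimizer. Then $M:=\max_i|Z(x_i)-Z'(x_i)|\le2\epsilon+3E$. The nonaffine part of $Z-Z'$ has weight at most $2RV$. By Theorem 2, its affine part is bounded on $\mathcal X$ by $\eta_0(M+CdRV)$. Thus $\operatorname{Lip}(Z-Z')\le C\eta_0(M+dRV)$, and Theorem 3 gives the stated bound.

Finally, let $Z\in\Sigma$. On the event of Theorem 2, its proof shows that $Z$ is $N/(4m)$-separated. If $h\le1/(\Gamma m)$, Lemma 5(b) shows that no two hyperplanes are close. Each $J_s$ then has at most one member, so the second term of $E$ disappears. Also $Z'\in\Sigma$, so we use Theorem 2 in place of Theorem 3. ■

## 7 What Cannot Be Improved

In this section, $\mathcal X$ is the unit ball and the sites are arbitrary points of $\mathbb R^d$ unless stated otherwise.

**Proposition 9** ***The Constant Must Grow with $k$ and $d$***
*Let $m\ge k\ge3$ and $d\ge C\log m$. There is a network $w$ of width $k$ without biases that is $c/(k\sqrt{\log m})$-separated, has weight at most $Ck^2\sqrt{\log m}$, and satisfies*
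$$\|w\|_\infty\ge k/5,\qquad|w(x_i)|\le C|x_i|\,d^{-1/2}\log^{3/2}m\quad\text{for all }i.$$

**Proof 9** By concentration on the sphere, some unit vector $u$ has $|\langle u,x_i\rangle|\le2|x_i|\sqrt{\log m/d}$ for all $i$. Let $\sigma=1/(k\sqrt{\log m})$. Draw $\lfloor k/3\rfloor$ independent uniform unit vectors $\theta_j\perp u$, and set
$$w(x)=\sum_j\operatorname{ReLU}\big(|\langle u,x\rangle|-|\langle\theta_j,x\rangle|/\sigma\big).$$
This is a shallow network, because
$$\operatorname{ReLU}(|a|-|b|)=\operatorname{ReLU}(b+a)+\operatorname{ReLU}(b-a)-2\operatorname{ReLU}(b).$$
It has the stated weight, and $w(u)=\lfloor k/3\rfloor$.

Each term is nonzero at a given site with probability at most $C/k$. With probability at least $3/4$, at most $C\log m$ terms are therefore nonzero at any site, and each is at most $|\langle u,x_i\rangle|$. With probability at least $3/4$, we also have $|\langle\theta_j,\theta_l\rangle|\le1/2$ for $j\ne l$. All angles between hyperplanes are then at least $c\sigma$. For central hyperplanes of the ball, $\rho$ is the angle divided by $\pi$. ■

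If also $m\ge CkN\sqrt{\log m}$, this network belongs to the class of Theorem 2, so that
$$\eta\ge ck\sqrt d/\log^{3/2}m.$$
For Gaussian sites and $\tau\le c/(k\sqrt{\log m})$, the same example shows that the factor $k$ in (8) is optimal up to logarithms.

**Proposition 10** ***The Rate, the Balance and the Depth***
*For any $m$ sites, each of the following exists and vanishes at all of them.*

*(a) A $\frac14$-balanced, 1-Lipschitz network of width 3 with norm at least $c/(m\sqrt d)$.*

*(b) A 1-Lipschitz neuron with norm $1/2$, if the sites lie in $\mathcal X$ and $m<e^{d/8}$.*

*(c) A network with two hidden layers and $2d+1$ neurons with norm $1/4$, if $m<4^d$.*

**Proof 10** These are the usual hiding arguments. For (a), the first coordinates of the sites leave a gap of length $c/(m\sqrt d)$ in $[-c/\sqrt d,c/\sqrt d]$. Put a hat function there. For (b), a random cap $\{\langle u,x\rangle>1/2\}$ contains a given site with probability at most $e^{-d/8}$, so some such cap contains none. For (c), volume comparison gives $z\in\mathcal X$ at distance at least $1/4$ from all sites. Take $\operatorname{ReLU}(1/4-\|x-z\|_1)$. ■

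Finally, no vector space of comparable dimension can replace our class.

**Proposition 11** ***Vector Spaces Miss a Single Neuron***
*For each integer $s\ge1$, there is $c_s>0$ such that the following holds for all large $d$. Every subspace of $C(\mathcal X)$ of dimension at most $d^s$ is at distance at least $c_s/\sqrt d$ from some $\operatorname{ReLU}(\langle\theta,\cdot\rangle)$ with $|\theta|=1$.*

**Proof 11** We use the standard harmonic argument. Let $F_\theta$ be the projection of this neuron onto the spherical harmonics of degree $2s$, in $L^2$ of the normalized sphere. As $d\to\infty$, the number $\sqrt d\,\|F_\theta\|_2$ tends to the absolute value of the corresponding Hermite coefficient of ReLU, which is nonzero.

The harmonic space is irreducible under rotations, so $\mathbb E_\theta[F_\theta\otimes F_\theta]$ is a multiple of the identity. Its dimension eventually exceeds $2d^s$. The mean squared distance from $F_\theta$ to any subspace of dimension at most $d^s$ is then at least $\|F_\theta\|_2^2/2$. ■

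## 8 Future Work

The best constant in Theorem 2 lies between $k\sqrt d$ and $(kd)^3$, up to logarithms, and we have not optimized the number $N$ of separating sites. We also do not know whether efficient training can match the noise amplification of Theorem 3.

**Question:** *With chosen sites and labels within $\epsilon$ of a balanced network of weight $V$, can one achieve uniform error $\operatorname{poly}(k,d)\,\epsilon+\tau V$ in time polynomial in $k$, $d$, $1/\beta$ and $1/\tau$?*

## 9 Conclusion

For uniformly random sites in a convex body, a difference of shallow ReLU networks can hide only if a neuron has too few sites on one side, or two neurons of one network have too few sites between them. Excluding both gives the bound of Winckelman and Foucart with a constant polynomial in the width and the dimension. For balanced Lipschitz networks, the second cause contributes an error that decays nearly as $1/m$ in every dimension.

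## Appendix A. Supplementary Proof on Quadrature

**Proof 7** Add the negatives of the given directions and remove repetitions, obtaining $\theta_1,\dots,\theta_n$ with $n\le2k$. It suffices to treat frequencies $\xi=\lambda\theta_l$ with $0\le\lambda\le\Omega$.

In any dimension, let $\psi$ be the square root of the density of $\mathcal N(0,I/2)$, and put $\psi_\xi(y)=e^{\mathrm i\langle\xi,y\rangle}\psi(y)$. Let $F_A$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto functions with Fourier support in $A$. Then
$$\|F_A\psi_\xi\|^2=\Pr(\xi+Y\in A),\qquad Y\sim\mathcal N(0,I/2).\tag{10}$$

*Step 1: one block.* Fix a unit vector $\theta$. Suppose that $A\subset\{|\langle\theta,\zeta\rangle|\le C\Omega\}$ meets each line parallel to $\theta$ in at most two intervals. Let $P$ be an orthogonal projection of rank $r$ on $L^2(\theta^\perp)$, and let $\Pi=I\otimes P$ act on $L^2(\mathbb R\theta\oplus\theta^\perp)$. We claim that some $q_A$ satisfies, for all $\xi$,
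$$\mathbb E[q_A(G)e^{\mathrm i\langle\xi,G\rangle}]=\langle\Pi F_A\psi_\xi,\psi_\xi\rangle,\quad\mathbb E|q_A(G)|\le C\sqrt r\log\Omega,\quad\mathbb E|q_A(G)|^2\le Cr\Omega.\tag{11}$$

For $t\in\mathbb R$, consider the Fourier multiplier on $\theta^\perp$ with symbol
$$\mu_t(\zeta')=\frac1{2\pi}\int\mathbf 1_A(s\theta+\zeta')e^{\mathrm ist}\,ds.$$
The assumption on $A$ gives $|\mu_t|\le C\min\{\Omega,1/|t|\}$. This multiplier followed by $P$ has an integral kernel $K_t$ with
$$\|K_t\|_{L^2}\le C\sqrt r\min\{\Omega,1/|t|\}.$$

The kernel of $\Pi F_A$ at $((u,v),(u',v'))$ is $K_{u-u'}(v,v')$. Since $\int\psi(u)\psi(u+t)\,du=e^{-t^2/4}$, the inner product in (11) equals $\mathbb E[Qe^{\mathrm i\langle\xi,G\rangle}]$, where
$$Q=\sqrt{2\pi}\,e^{t^2/4}\frac{K_{-t}(v,v')}{\psi(v)\psi(v')},\qquad G=t\theta+v'-v.$$
Here $t\sim\mathcal N(0,1)$ and $v,v'\sim\mathcal N(0,I/2)$ on $\theta^\perp$ are independent, so $G$ is standard Gaussian. We have
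$$\mathbb E|Q|\le\int e^{-t^2/4}\|K_t\|_{L^2}\,dt,\qquad\mathbb E|Q|^2=\sqrt{2\pi}\int\|K_t\|_{L^2}^2\,dt.$$
Taking $q_A(G)=\mathbb E[Q\mid G]$ proves (11).

*Step 2: the cells.* Let $L=10\sqrt{\log\Omega}$ and $[\zeta]=\max_j\langle\theta_j,\zeta\rangle$, which is a seminorm. Choose the integer $b_0$ with $32L^3\le2^{b_0}<64L^3$, and the least integer $b_1\ge b_0$ with $2^{b_1}\ge\Omega+L$. The *central cell* is $\{[\zeta]\le2^{b_0}\}$, and we assign it the direction $\theta_1$.

For $b_0<b\le b_1$, we divide the shell $\{2^{b-1}<[\zeta]\le2^b\}$ as follows. Put $\omega=(32L^22^{-b})^2$, so that $\omega L^2\le1/4$. Let $a_j=e^{\omega E_j}\theta_j$, with independent standard exponential variables $E_j$. Cell $j$ is the part of the shell where $\langle a_j,\zeta\rangle$ is largest, and its direction is $\theta_j$. Ties have measure zero. Each cell is a difference of two convex sets, so Step 1 applies.

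Define
$$J(l)=\big\{j:\langle a_j,\theta_l\rangle\ge e^{-2\omega}\max_{j'}\langle a_{j'},\theta_l\rangle\big\}.$$
For every real $z$, we have $\Pr(E_j\ge z-2)\le e^2\Pr(E_j\ge z)$. Conditioning on the other variables shows that $j$ lies in $J(l)$ with at most $e^2$ times the probability that it attains the maximum. Thus $\mathbb E|J(l)|\le e^2$. For each shell, we can therefore fix the $E_j$ so that
$$\sum_l|J(l)|\le15n,\qquad\max_jE_j\le L^2.\tag{12}$$

*Step 3: which cells a frequency can reach.* Call $Y$ *typical* if $|\langle v,Y\rangle|\le L|v|$ for every $v=\theta_j$ and every difference $v=a_j-a_{j'}$ within a shell. This fails with probability at most $C\Omega^{-97}$.

Suppose that $\lambda\theta_l+Y$ lies in cell $j$ of shell $b$ for some typical $Y$. We claim that
$$j\in J(l),\qquad\operatorname{dist}(\lambda\theta_l,\mathbb R\theta_j)\le160L^3.\tag{13}$$
Since $[\lambda\theta_l]=\lambda$ and $[Y]\le L$, we have $2^{b-2}\le\lambda\le2^{b+1}$. Equivalently, $8L^2\le\lambda\sqrt\omega\le64L^2$.

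Let $a_*$ maximize $\langle a_{j'},\theta_l\rangle$, and put $\Delta=\langle a_*-a_j,\theta_l\rangle$. The maximum is at least $1$, and $|a_{j'}|^2\le1+4\omega L^2$ by (12). Hence
$$|a_*-\theta_l|^2\le4\omega L^2,\qquad|a_j-\theta_l|^2\le4\omega L^2+2\Delta.$$
Membership in cell $j$ implies
$$\lambda\Delta\le\langle a_j-a_*,Y\rangle\le L\big(4L\sqrt\omega+\sqrt{2\Delta}\big).$$
If $\Delta>\omega$, this gives $\lambda\sqrt\omega<6L^2$, a contradiction. So $\Delta\le\omega$, and $1-\omega\ge e^{-2\omega}$ shows that $j\in J(l)$. Also $\lambda|a_j-\theta_l|\le\sqrt6\,L\lambda\sqrt\omega\le160L^3$, which proves (13).

If instead $\lambda\theta_l+Y$ lies in the central cell, then $\lambda\le65L^3$, and the distance bound holds as well.

*Step 4: assembly.* Let $D=\lceil10^6L^6\rceil$. For a cell with direction $\theta_j$, let $P$ project onto the span of
$$v\mapsto\langle\theta_l,v\rangle^s\psi(v),\qquad v\in\theta_j^\perp,\quad0\le s\le D,$$
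over all $l$ with $j\in J(l)$. For the central cell, use all $l$.

Let $q$ be the sum of the resulting functions $q_A$. By (12) and Cauchy–Schwarz, the square roots of the ranks in one shell sum to at most $CkL^3$. The central cell obeys the same bound, and there are at most $C\log\Omega$ shells. So (11) gives both required moment bounds.

Fix $\xi=\lambda\theta_l$. By (10), the numbers $\langle F_A\psi_\xi,\psi_\xi\rangle$ sum to $1-O(\Omega^{-97})$. Therefore
$$\big|\mathbb E[q(G)e^{\mathrm i\langle\xi,G\rangle}]-1\big|\le C\Omega^{-97}+\sum_A\|F_A\psi_\xi\|\,\|(I-\Pi_A)\psi_\xi\|.$$

If no typical $Y$ has $\xi+Y\in A$, the first factor is at most $C\Omega^{-48}$. Otherwise, by Step 3, the component $\xi^\perp$ orthogonal to the cell's direction has length at most $160L^3$. Moreover, the range of $P$ contains $\psi$ times the Taylor polynomial of degree $D$ of $e^{\mathrm i\langle\xi^\perp,v\rangle}$. Gaussian moments then bound the second factor by
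$$\frac{\big(|\xi^\perp|\sqrt{D+1}\big)^{D+1}}{(D+1)!}\le\Big(\frac{e|\xi^\perp|}{\sqrt{D+1}}\Big)^{D+1}\le2^{-D}.$$
Both factors are at most $1$, and there are at most $C\Omega^2$ cells. The total error is thus at most $C\Omega^{-10}$. ■

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63), 2019.

J. Berner, P. Grohs, and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023. arXiv:2205.13531.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

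S. Chen, A. R. Klivans, and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

A. Cohen, M. Dolbeault, O. Mula, and A. Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314, 2022.

A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023. arXiv:2105.09673.

M. Fornasier, J. Vybíral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 10, 2021.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

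Y. Liu, T. Mao, and J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

S. Mayer, T. Ullrich, and J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constructive Approximation*, 42, 2015.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

T. Winckelman and S. Foucart. A different perspective on out-of-sample generalization. Submitted to *Journal of Machine Learning Research*, 2026.
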